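# Sample-Optimal Safety Control of Fixed-Degree Polynomial Systems at Low Noise via Physics Priors and Random-Phase Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much data a physical prior can save in safety controller synthesis. We consider input-affine polynomial systems of fixed degree $d\ge2$, with $n$ states and at most $n$ inputs, whose coefficient matrix lies within spectral distance $\epsilon_\Omega$ of a nominal one. Suppose the plant has a robust control barrier certificate that tolerates coefficient errors of size $\eta\le\epsilon_\Omega$. We show that $O((n+\log\frac1\beta)\epsilon_\Omega^2/\eta^2)$ randomized samples yield, with confidence $1-\beta$, a controller that is safe from the whole initial set for all time. This count is linear in $n$, although the dictionary has order $n^d$ terms and no sparsity is assumed. The result uses state resets and, for probes of unit size, admits adversarial disturbances of order $\eta n^{-d/2}$. If the linearization is controllable in $\kappa$ steps with a known margin and the disturbances are sufficiently small, one safe trajectory from the origin, longer by a factor $O(\kappa)$, suffices. On an explicit family of problems with $\epsilon_\Omega/\eta$ large, we prove that the sample bound, capped at $n^d$, is optimal up to factors depending on $d$, and that the disturbance level is optimal up to logarithms. On the same family, certifying all data-consistent models requires order $n^d$ samples despite the prior. The sample-optimal estimator solves a linear program of exponential size. A polynomial-time estimator needs order $n^{(d+1)/2}$ samples at fixed accuracy and confidence.

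## I. Introduction

Experiments on safety-critical plants are expensive, and they take place before a certified controller is available. An approximate first-principles model, by contrast, is often at hand. It is therefore important to know how many measurements such a model can replace.

**State of the Art.** Barrier certificates [2] prove safety through inequalities along the dynamics. When the dynamics are unknown, direct data-driven methods impose these inequalities on every model consistent with the data [3]–[5]. For a system of degree $d$ with $n$ states, each row of the model has order $n^d$ unknown coefficients, so the data requirement grows quickly with $n$.

Ashoori, Aminzadeh, Nejati and Lavaei [1] intersect the data-consistent set with a spectral-norm ball around a nominal model, as was done for linear systems in [6]. In three examples, this reduces the trajectory lengths from $13$, $31$ and $35$ to $2$, $15$ and $13$. They give no upper or lower bound on the required length. This leaves the main question open: can a physical prior change the *order* of the data requirement, and what is the best possible order?

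**Central Contribution.** We answer this question for fixed $d\ge2$, full monomial dictionaries, at most $n$ inputs and small disturbances. Let $\epsilon_\Omega$ be the radius of the prior, let $\eta\le\epsilon_\Omega$ be the robustness margin of some certificate of the true plant, and let $1-\beta$ be the confidence.

(i) With state resets and an explicit disturbance bound, order $(n+\log\frac1\beta)\epsilon_\Omega^2/\eta^2$ samples suffice, for any nominal model and any class of barriers (Theorem 1). The only randomness is a set of phases drawn by the designer. The estimator takes exponential time. A polynomial-time variant uses a factor $n^{(d-1)/2}$ more samples.

(ii) The data can be collected on one trajectory that never enters the unsafe set. This needs either a local steering law (Theorem 2), or a linearization with a known controllability margin and sufficiently small disturbances (Theorem 3).

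(iii) On a benchmark family with $\epsilon_\Omega/\eta$ large, every adaptive randomized method needs order $\min\{n^d,(n+\log\frac1\beta)\epsilon_\Omega^2/\eta^2\}$ samples (Theorem 5). On this family, the disturbance bound in (i) is optimal up to logarithms for probes of size at most $\sqrt n$ (Theorem 6).

(iv) On the same family, a method that certifies all consistent models needs $(1-O(\eta^2/\epsilon_\Omega^2))\binom{n+d-1}{d}$ samples, even if the plant equals the nominal model (Theorem 4).

Thus neither the prior nor randomization alone lowers the order $n^d$, while together they lower it to $n$. The reason is that a barrier inequality tests the coefficient matrix only on regressor vectors, and these form a set of dimension $O(n)$. We estimate the matrix uniformly on that set without identifying it.

**Existing Relevant Literature.** Finite-sample identification results such as [7], [8] need regressors that span the dictionary, while [9] goes below this number by assuming sparsity. Scenario-based certificates that cover all states through Lipschitz constants [10] need exponentially many samples in $n$. The sharp rates in [11] concern the risk from a random initial state and scale with the number of predictor coefficients. Safe data collection is studied in [12]. For linear systems, [13] designs experiments under prior knowledge, and [14] stabilizes with fewer samples than states when few modes are unstable. We know of no earlier sample bound below the dictionary size for uniform safety of dense polynomial systems.

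Several of our tools are classical. Mathé [15] and Kunsch [16] showed that randomization can greatly reduce the cost of uniform approximation on Hilbert-space balls. This is the closest antecedent of the gap between (i) and (iv). Their methods query arbitrary linear functionals, whereas a plant supplies only noisy transitions. Our estimator combines cross-correlation [17] with median-of-means estimation in a general norm [18], in the same spirit as classical shadows [19]. Lemma 3 is a known hypercontractive inequality [20], and the steering iteration is a form of iterative learning control [21]. The sample lower bounds adapt an averaging argument for widths (see [16, Prop. 2.7]) and the Gaussian-prior method of [22].

**Organization.** Section II states the problem. Section III introduces the norm and the data on which the design rests. Section IV gives the synthesis results and the limitation of worst-case certificates. Section V proves optimality on a benchmark family, and Section VI concludes.

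## II. Problem Description

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The conjugate transpose is $^*$, the pseudoinverse is $^\dagger$, and $e_j$ is a coordinate vector. Logarithms are natural. The symbols $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change between occurrences; $O_d$ and $\Theta_d$ hide such constants. For $\varrho\le1$, the unit sphere of $\mathbb R^n$ has a $\varrho$-net with at most $(1+2/\varrho)^n\le(3/\varrho)^n$ points.

### B. Discrete-Time Polynomial Systems

Let $M_j(x)$ list the $m_j=\binom{n+j-1}{j}$ monomials of degree $j$ in $x\in\mathbb R^n$, with $M_0=1$. Fix $d\ge2$, $0\le d'\le d-1$ and $1\le l\le n$, and set

$$
\mathcal M(x)=[M_1(x);\dots;M_d(x)],\qquad \mathcal Q(x)=[M_0(x);\dots;M_{d'}(x)]\otimes I_l .
$$

The regressor $y(x,u)=[\mathcal M(x);\mathcal Q(x)u]\in\mathbb R^p$ consists of distinct monomials of degree at most $d$ in $(x,u)$, and $p\le 2dn^d$.

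**Definition 1 (Plant and Prior).** The plant is

$$
x(k+1)=\Omega\,y(x(k),u(k))+\omega(k),\qquad u(k)\in U\subseteq\mathbb R^l,\quad\|\omega(k)\|\le\epsilon_\omega. \tag{1}
$$

The matrix $\Omega\in\mathbb R^{n\times p}$ is fixed and unknown. For a known nominal matrix $\tilde\Omega$, it satisfies

$$
\|\Delta\|\le\epsilon_\Omega,\qquad \Delta:=\Omega-\tilde\Omega. \tag{2}
$$

This is the setting of [1] with unit weight matrix and full dictionaries, as in the case studies there. The disturbances may depend on all random choices of the designer.

### C. Robust Control Barrier Certificates

Let $X_{\mathbf i},X_{\mathbf u}\subseteq\mathbb R^n$ be the initial and unsafe sets. A controller is *safe* if no closed-loop trajectory from $X_{\mathbf i}$ ever enters $X_{\mathbf u}$.

**Definition 2 (R-CBC with Margin).** A function $\mathcal B:\mathbb R^n\to\mathbb R_{\ge0}$ is a robust control barrier certificate (R-CBC) with margin $\eta\ge0$ for $\Omega$, with robust safety controller (R-SC) $\pi:\mathbb R^n\to U$, if the following holds. There are $0<\gamma_{\mathbf i}<\gamma_{\mathbf u}$, $\lambda\in(0,1)$ and $0\le\delta\le\gamma_{\mathbf u}(1-\lambda)$ such that $\mathcal B\le\gamma_{\mathbf i}$ on $X_{\mathbf i}$, $\mathcal B\ge\gamma_{\mathbf u}$ on $X_{\mathbf u}$, and

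$$
\mathcal B\big(\Omega y(x,\pi(x))+e\big)\le\lambda\mathcal B(x)+\delta \tag{3}
$$

whenever $\mathcal B(x)<\gamma_{\mathbf u}$ and $\|e\|\le\epsilon_\omega+\eta\|y(x,\pi(x))\|$.

By (3), the set $\{\mathcal B<\gamma_{\mathbf u}\}$ is invariant, so $\pi$ is safe; see also [1, Thm. 1]. Margin $\eta$ means precisely that the certificate holds for every matrix within spectral distance $\eta$ of $\Omega$.

**Definition 3 (Valid Method).** A *method with $T$ samples* chooses $T$ state-input pairs, possibly adaptively and at random, and observes their successors under (1). It then returns a controller or abstains. All its decisions are measurable. It is *$(\eta,\beta)$-valid* if, for every plant satisfying (2) and every admissible disturbance strategy, the following both hold with probability at least $1-\beta$:

- any returned controller is safe;
- a controller is returned if $\Omega$ has an R-CBC with margin $\eta$.

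This definition allows state resets. Single-trajectory methods are a special case, so lower bounds apply to them too.

> **Problem 1.** Find the smallest number of samples of an $(\eta,\beta)$-valid method, and collect such samples along a single safe trajectory.

## III. Dictionary Norm and Random-Phase Data

### A. Dictionary Norm

Let $\mathcal C(x)=[DM_1(x);\tfrac12DM_2(x);\dots;\tfrac1dDM_d(x)]$, where $D$ denotes the Jacobian. Euler's identity gives $\mathcal C(x)x=\mathcal M(x)$. Define

$$
\mathcal Z=\{[\mathcal C(x)w;\mathcal Q(x)u]:x,w\in\mathbb R^n,\ u\in\mathbb R^l\},\qquad
\|E\|_{\mathcal Z}=\sup_{z\in\mathcal Z\setminus\{0\}}\frac{\|Ez\|}{\|z\|}.
$$

The set $\mathcal Z$ contains every regressor. The next lemma shows that accuracy in this norm is all that a certificate needs.

**Lemma 1 (Transfer of Certificates).** *Let $\|\Omega_1-\Omega_2\|_{\mathcal Z}\le a\le\eta$. An R-CBC with margin $\eta$ for $\Omega_1$ is an R-CBC with margin $\eta-a$ for $\Omega_2$, with the same R-SC.*

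*Likewise, let $Z(x)=[\mathcal C(x);\mathcal Q(x)K(x)]$, $P\succ0$ and $\mu>0$. If*

$$
(1+\mu)Z(x)^\top\Omega'^\top P\,\Omega' Z(x)\preceq\lambda P \tag{4}
$$

*holds whenever $\|\Omega'-\Omega_1\|\le\eta$, then it holds whenever $\|\Omega'-\Omega_2\|\le\eta-a$.*

*Proof.* For $z\in\mathcal Z$, the set $\{\Omega'z:\|\Omega'-\Omega_1\|\le\eta\}$ is the ball with center $\Omega_1z$ and radius $\eta\|z\|$. It contains the ball with center $\Omega_2z$ and radius $(\eta-a)\|z\|$. Apply this with $z=y(x,\pi(x))$ for (3), and with $z=Z(x)w$ for the quadratic form of (4) at $w$. ∎

Inequality (4) is the one enforced by the sum-of-squares (SOS) program of [1].

**Lemma 2 (Finite Test Set).** *There is a set $\mathcal N$ of pairs of unit vectors $(v,z)\in\mathbb R^n\times\mathbb R^p$, with $\log|\mathcal N|\le3d^2n$, such that every $E\in\mathbb R^{n\times p}$ satisfies*

$$
\|E\|_{\mathcal Z}\le6\sqrt d\max_{(v,z)\in\mathcal N}|v^\top Ez|. \tag{5}
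$$

*Proof.* A vector of $\mathcal Z$ has at most $2d$ blocks of the form $F(x)w$. Here $F$ is $\frac1jDM_j$ or $M_j\otimes I_l$, and it is homogeneous of degree at most $d-1$.

Let $W_j=\operatorname{diag}(\sqrt{j!/\alpha!})_{|\alpha|=j}$, so that $I\preceq W_j\preceq\sqrt{j!}\,I$. The multinomial theorem gives $(W_jM_j(x))^\top W_jM_j(x')=(x^\top x')^j$. For unit $x$ and $w$, this identity and its mixed derivative give

$$
\|W_jM_j(x)\|=1,\qquad\|W_jDM_j(x)w\|^2=j+j(j-1)(x^\top w)^2.
$$

Hence, for every block and all unit $x,w$,

$$
c\le\|F(x)w\|\le1,\qquad c:=(d\cdot d!)^{-1/2}. \tag{6}
$$

Fix a block and let $E_F$ be the corresponding columns of $E$. Let $S$ be the maximum of $\|E_FF(x)w\|/\|F(x)w\|$ over unit $x,w$. Let $S'$ be its maximum over $\varrho$-nets of the two spheres, where $\varrho=c/(3d)$.

Kellogg's inequality [23] states that a homogeneous polynomial of degree $j$ bounded by $S$ on the unit ball is $jS$-Lipschitz there. We apply it to $x\mapsto v^\top E_FF(x)w$ for unit $v$, and use linearity in $w$. Moving $(x,w)$ to the nearest net points then changes $E_FF(x)w$ by at most $dS\varrho=Sc/3$. In the same way, it changes $F(x)w$ by at most $c/3$. By (6),

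$$
\|E_FF(x)w\|\le\big(\tfrac43S'+\tfrac13S\big)\|F(x)w\|,
$$

so $S\le2S'$.

Let $v$ range over a $\frac12$-net, which loses another factor $2$. Let $z$ range over the normalized vectors $F(x)w$ at net points, padded with zeros. Summing over blocks loses a factor $\sqrt{2d}$, and $4\sqrt{2d}\le6\sqrt d$. Finally,

$$
|\mathcal N|\le2d\cdot5^n(3/\varrho)^{2n}\le(810\,d^4d!)^n\le e^{3d^2n}.\qquad∎
$$

### B. Random-Phase Data

Let $\zeta\in\mathbb C^{n+l}$ have independent entries, uniform on the unit circle. Since $y$ is polynomial, $y(\zeta)$ is defined. Distinct monomials are orthonormal under this law, so

$$
\mathbb E\,y(\zeta)y(\zeta)^*=I_p,\qquad\|y(\zeta)\|=\sqrt p. \tag{7}
$$

**Lemma 3 (Moments).** *For $a\in\mathbb R^p$ and every integer $q\ge1$, one has $\mathbb E|a^\top y(\zeta)|^{2q}\le q^{qd}\|a\|^{2q}$.*

*Proof.* A multi-index of degree at most $qd$ is an ordered sum of $q$ multi-indices in at most $q^{qd}$ ways. Each coefficient of $(a^\top y)^q$ is therefore a sum of at most $q^{qd}$ products of $q$ entries of $a$. Apply the Cauchy–Schwarz inequality to each coefficient and sum by Parseval's identity. ∎

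The plant cannot be evaluated at a complex point. However, $y(\zeta)$ is a combination of a few real regressors.

**Lemma 4 (Real Probes).** *Let $r>0$ and $\Lambda_r=\big(11(1+2\sqrt n/r)\big)^d$. For each $\zeta$ there are $(d+1)^2$ points $\xi_{jk}\in\mathbb R^{n+l}$ with $\|\xi_{jk}\|\le r$, and weights $c_{jk}\in\mathbb C$, such that*

$$
y(\zeta)=\sum_{j,k}c_{jk}\,y(\xi_{jk}),\qquad\sum_{j,k}|c_{jk}|\le\Lambda_r .
$$

*Proof.* Let $\ell_0,\dots,\ell_d$ be the Lagrange polynomials of the nodes $s_j=-1+2j/d$. If $|\tau-s|\le\varrho$ for all $s\in[-1,1]$, then

$$
\sum_j|\ell_j(\tau)|\le\sum_j\frac{(\varrho d/2)^d}{j!\,(d-j)!}=\frac{(\varrho d)^d}{d!}\le(e\varrho)^d .
$$

Write $\zeta=a+\mathrm ib$ with $a,b$ real. Then $\|a+s_jb\|\le\sqrt{2(n+l)}\le2\sqrt n$. Put

$$
h=\frac r{2\sqrt n},\qquad\xi_{jk}=hs_k(a+s_jb),\qquad c_{jk}=\ell_j(\mathrm i)\,\ell_k(1/h).
$$

The identity follows by interpolating $s\mapsto y(a+sb)$ at $\mathrm i$, and then $s\mapsto y(hs(a+s_jb))$ at $1/h$. The moduli of the weights sum to at most $(\sqrt2e^2(1+1/h))^d\le\Lambda_r$. ∎

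A *query at $\xi$ with accuracy $\sigma$* returns a vector within distance $\sigma$ of $\Delta y(\xi)$. With resets, one sample is a query with $\sigma=\epsilon_\omega$: subtract $\tilde\Omega y(\xi)$ from the observed successor.

Draw independent copies $\zeta_1,\dots,\zeta_J$ of $\zeta$. By Lemma 4, a total of $(d+1)^2J$ queries gives vectors $\rho_j\in\mathbb C^n$ with

$$
\|\rho_j-\Delta y(\zeta_j)\|\le\Lambda_r\sigma,\qquad j=1,\dots,J. \tag{8}
$$

## IV. Physics-Guided Randomized Design of R-CBC and R-SC

### A. Synthesis Theorem and Algorithm

We use two estimators. For the *median estimator*, split the $J=Nb$ indices into $N$ groups of size $b$. Let $\Delta_k$ be the average of $\operatorname{Re}(\rho_jy(\zeta_j)^*)$ over group $k$, and choose

$$
\hat\Omega\in\arg\min_{\Omega'}\ \max_{(v,z)\in\mathcal N}\Big|v^\top(\Omega'-\tilde\Omega)z-\operatorname*{median}_{1\le k\le N}\,v^\top\Delta_kz\Big|. \tag{9}
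$$

This is a linear program. The *clipped estimator* is

$$
\hat\Omega=\tilde\Omega+\frac1J\sum_{j=1}^J\operatorname{Re}\big([\rho_j]_H\,y(\zeta_j)^*\big), \tag{10}
$$

where $[\cdot]_H$ is the projection onto the ball of radius $H$ in $\mathbb C^n$.

**Theorem 1 (R-CBC and R-SC Design).** *Consider Definition 1. Let $0<\eta\le\epsilon_\Omega$, $\beta\in(0,1)$ and $t=3d^2n+\log(4/\beta)$. Suppose queries in the ball of radius $r$ are available with accuracy*

$$
\sigma\le\sigma_0:=\frac{\eta}{200\sqrt d\,\Lambda_r}. \tag{11}
$$

*Use one of the following:*

*(a) estimator (9), with $N$ the least odd integer at least $3t$ and $b=\lceil200^2d\,4^d\epsilon_\Omega^2/\eta^2\rceil$;*

*(b) estimator (10), with $H=50\cdot2^d\sqrt{dn}\,\epsilon_\Omega^2/\eta$ and $J=\lceil5000\,d\,16^d\sqrt n\,p^{1/2-1/d}\,t\,\epsilon_\Omega^2/\eta^2\rceil$.*

*For each plant there is an event of probability at least $1-\beta$, determined by the phases alone, on which*

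$$
\|\hat\Omega-\Omega\|_{\mathcal Z}\le\tfrac{12}{25}\eta. \tag{12}
$$

*On this event, every R-CBC with margin $\eta/2$ for $\hat\Omega$ is an R-CBC for the plant. Moreover, every R-CBC with margin $\eta$ for the plant has margin $\eta/2$ for $\hat\Omega$. The number of queries is*

$$
O_d\Big(\big(n+\log\tfrac1\beta\big)\frac{\epsilon_\Omega^2}{\eta^2}\Big)\ \text{ in (a)},\qquad
O_d\Big(n^{\frac{d-1}2}\big(n+\log\tfrac1\beta\big)\frac{\epsilon_\Omega^2}{\eta^2}\Big)\ \text{ in (b)}.
$$

*Proof.* The statements about certificates follow from (12) and Lemma 1. The counts follow from the choice of $J$ and $p\le2dn^d$. It remains to prove (12).

Fix $(v,z)\in\mathcal N$, and put $\phi=v^\top\Delta y(\zeta)$ and $\chi=y(\zeta)^*z$. The prior gives $\|\Delta^\top v\|\le\epsilon_\Omega$. By (7), Lemma 3 and the Cauchy–Schwarz inequality,

$$
\mathbb E\,\phi\chi=v^\top\Delta z,\quad\mathbb E|\chi|^2=1,\quad\mathbb E|\phi\chi|^2\le4^d\epsilon_\Omega^2,\quad(\mathbb E|\phi\chi|^4)^{1/2}\le16^d\epsilon_\Omega^2. \tag{13}
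$$

None of these bounds depends on $p$.

*(a)* Call a group bad if either of the following occurs:

- its average of $\operatorname{Re}(\phi\chi)$ differs from $v^\top\Delta z$ by more than $4\cdot2^d\epsilon_\Omega/\sqrt b$;
- its average of $|\chi|^2$ exceeds $16$.

By the Chebyshev and Markov inequalities, each has probability at most $1/16$. If group $k$ is not bad, its average of $|\chi|$ is at most $4$. Then (8) gives, for all admissible query errors,

$$
|v^\top(\Delta_k-\Delta)z|\le\frac{4\cdot2^d\epsilon_\Omega}{\sqrt b}+4\Lambda_r\sigma\le\frac{\eta}{25\sqrt d}.
$$

The groups are independent, so at least half of them are bad with probability at most $2^N8^{-N/2}=2^{-N/2}\le e^{-t}$. Take a union bound over $\mathcal N$. With probability at least $1-\beta$, every median in (9) is within $\eta/(25\sqrt d)$ of $v^\top\Delta z$.

On this event, the objective of (9) is at most $\eta/(25\sqrt d)$ at $\Omega$, and hence also at $\hat\Omega$. Thus $|v^\top(\hat\Omega-\Omega)z|\le2\eta/(25\sqrt d)$ on $\mathcal N$, and (5) gives (12).

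*(b)* Put $\tau=\eta/(50\sqrt d)\le\epsilon_\Omega$ and $p_0=p^{1/2-1/d}$. Then

$$
H=2^d\sqrt n\,\epsilon_\Omega^2/\tau,\qquad J\ge2\cdot16^d\sqrt n\,p_0\,t\,\epsilon_\Omega^2/\tau^2 .
$$

Let $Y=\operatorname{Re}(v^\top[\Delta y(\zeta)]_H\,\chi)$. Clipping multiplies a vector by a number in $[0,1]$, so $|Y|\le|\phi\chi|$. Since $\mathbb E\|\Delta y(\zeta)\|^2=\operatorname{tr}\Delta\Delta^\top\le n\epsilon_\Omega^2$, the bias satisfies

$$
|\mathbb EY-v^\top\Delta z|\le2^d\epsilon_\Omega\,\mathbb P(\|\Delta y(\zeta)\|>H)^{1/2}\le\tau .
$$

Let $W=|\chi|^{2/d}$. Lemma 3 and Jensen's inequality give $\mathbb EW^q\le q^q$. Also $|\chi|\le\sqrt p$, so $|\chi|\le p_0W$ and $|Y|\le Hp_0W$. For integers $q\ge2$, we obtain

$$
\mathbb E|Y|^q\le(\mathbb EY^4)^{1/2}(Hp_0)^{q-2}\big(\mathbb EW^{2(q-2)}\big)^{1/2}\le\frac{q!}2\,16^d\epsilon_\Omega^2\,(2eHp_0)^{q-2}.
$$

The same argument gives $\mathbb E|\chi|^q\le\frac{q!}2\,2^d(2ep_0)^{q-2}$.

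We use Bernstein's inequality [24, Thm. 2.10]. If $\mathbb E|Y|^q\le\frac{q!}2Vc^{q-2}$ for all $q\ge2$, then the mean of $J$ independent copies exceeds $\mathbb EY+\sqrt{2Vt/J}+ct/J$ with probability at most $e^{-t}$. Apply it to $Y$, $-Y$ and $|\chi|$. Except with probability $3e^{-t}$, the sample mean of $Y$ is within $2\tau$ of $\mathbb EY$, and the sample mean of $|\chi|$ is at most $3$.

Clipping is $1$-Lipschitz, so the query errors contribute at most $3\Lambda_r\sigma\le\tau$. Therefore $|v^\top(\hat\Omega-\Omega)z|\le4\tau$ on all of $\mathcal N$, except with probability $3|\mathcal N|e^{-t}\le\beta$. Now (5) gives (12). ∎

**Algorithm 1 (Randomized physics-guided design).**

1. Draw $\zeta_1,\dots,\zeta_J$ and query the points of Lemma 4.
2. Form $\rho_1,\dots,\rho_J$ and compute $\hat\Omega$ by (9) or (10).
3. Return an R-CBC with margin $\eta/2$ for $\hat\Omega$, together with its R-SC. Abstain if none exists.

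If $U$ contains the ball of radius $r$ and $\epsilon_\omega\le\sigma_0$, Algorithm 1 with resets is $(\eta,\beta)$-valid. The slack $\eta/50$ in (12) allows $\hat\Omega$ to be rounded to a rational matrix, which makes the selection in Step 3 measurable.

**Remark 1 (On the Guarantee).** The true matrix need not be within spectral distance $\eta/2$ of $\hat\Omega$. Theorem 1 says that one may design as if it were. The number $\beta$ is the probability of an unlucky draw of phases. Outside that event, safety holds for every initial state, every disturbance sequence and all time.

### B. Implementation on a Single Safe Trajectory

Without resets, the plant must be steered to each probe while its dynamics are still uncertain. A rough local steering law is enough, because its error can be measured and corrected.

**Definition 4 (Local Steering Law).** A local steering law is a known family of $\kappa$-step control laws, indexed by a reference $v\in\mathbb R^n$. It comes with known constants $0<r\le\bar r/4$, $0<\theta\le1/16$ and $g\ge0$, with $g\epsilon_\omega\le r/8$, such that the plant satisfies the following.

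- **(S1)** For $\|x\|,\|v\|\le\bar r$, the law takes $x$ to $v+\Psi(x,v)+e$ with $\|e\|\le g\epsilon_\omega$. The unknown map $\Psi$ satisfies $\Psi(0,0)=0$ and $\|\Psi(x,v)-\Psi(x',v')\|\le\theta(\|x-x'\|+\|v-v'\|)$.
- **(S2)** If $\|[x;u]\|\le2r$, every successor has norm at most $\bar r$.
- **(S3)** All states occurring in (S1) and (S2) lie outside $X_{\mathbf u}$, and all inputs lie in $U$.

**Theorem 2 (Single Trajectory).** *Suppose a local steering law is available and $\|x(0)\|\le\bar r$. Let $L$ be a Lipschitz constant of $y$ on the ball of radius $2r$. Assume that, for an integer $s\ge1$,*

$$
(1+4gL\epsilon_\Omega)\,\epsilon_\omega\le\frac{\sigma_0}2,\qquad2\bar r(3\theta)^s\le\min\Big\{\frac r2,\frac{\sigma_0}{2L\epsilon_\Omega}\Big\}. \tag{14}
$$

*Then the queries of Theorem 1 can be made along one trajectory of length $(2s\kappa+1)(d+1)^2J$. For every draw of the phases, this trajectory avoids $X_{\mathbf u}$ and has inputs in $U$.*

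*Proof.* Consider a probe $\xi=[\xi_x;\xi_u]$ with $\|\xi\|\le r$, and a current state $x_0$ with $\|x_0\|\le\bar r$. Set $v_0=\xi_x$. In round $j$, run the law from $x_j$ with reference $v_j$, observe $x_{j+1}$, and set

$$
w_j=x_{j+1}-v_j,\qquad v_{j+1}=\xi_x-w_j .
$$

If $\|x_j\|\le\bar r$ and $\|v_j\|\le\bar r/2$, then $\|w_j\|\le2\theta\bar r+g\epsilon_\omega\le\bar r/4$. Both bounds therefore hold at $j+1$, and (S1) applies in every round.

Let $a_j=\|x_j-\xi_x\|$. For $j\ge1$, we have $x_{j+1}-\xi_x=w_j-w_{j-1}$ and $v_j-v_{j-1}=\xi_x-x_j$. Hence

$$
a_{j+1}\le\theta(2a_j+a_{j-1})+2g\epsilon_\omega .
$$

Since $a_0,a_1\le2\bar r$, induction gives $a_j\le2\bar r(3\theta)^{\lfloor j/2\rfloor}+4g\epsilon_\omega$. In particular, $a_{2s}\le r$.

Now apply the input $\xi_u$ at $x_{2s}$, and subtract $\tilde\Omega y(x_{2s},\xi_u)$ from the successor. By (14), the result is within $\epsilon_\omega+\epsilon_\Omega La_{2s}\le\sigma_0$ of $\Delta y(\xi)$. By (S2), the successor has norm at most $\bar r$, so the next query can start. Safety follows from (S3). ∎

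A steering law can itself be learned, however large $\epsilon_\Omega$ is. Let $(A_1,B_1)$ be the unknown linearization of (1) at the origin, and put $G=[A_1^{\kappa-1}B_1\ \cdots\ B_1]$.

**Theorem 3 (Controllable Linearization).** *Suppose $x(0)=0$ and $GG^\top\succeq c_0^2I$, where $\kappa$ and $c_0>0$ are known. Let $\mathcal O\subseteq(\mathbb R^n\setminus X_{\mathbf u})\times U$ be a neighborhood of the origin. There is $\bar\epsilon>0$, depending only on the dictionary and on $\tilde\Omega,\epsilon_\Omega,\eta,\kappa,c_0,\mathcal O$, with the following property. If $\epsilon_\omega\le\bar\epsilon$, the conclusions of Theorem 1 are obtained from one trajectory that stays in $\mathcal O$ and has length*

$$
T=2\kappa l+(2d\kappa+1)(d+1)^2J .
$$

*With estimator (9), $T=O_d\big(\kappa(n+\log\frac1\beta)\epsilon_\Omega^2/\eta^2\big)$.*

*Proof.* The admissible plants form a compact set. All constants in $O(\cdot)$ below are uniform over this set and depend only on the listed quantities.

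Let $\bar r$ be small. Put $\tau=\bar r^2$ and $\tau_i=\tau^{l+1-i}$, and suppose $\epsilon_\omega\le\tau^{l+1}$. For $i=1,\dots,l$, apply the input $\tau_ie_i$, followed by $2\kappa-1$ zero inputs. By induction, period $i$ starts at a state of size $O(\tau\tau_i)$. During this period, the nonlinear terms and the disturbances are also $O(\tau\tau_i)$. The state after $j$ steps of the period is therefore

$$
\tau_i\big(A_1^{j-1}B_1e_i+O(\tau)\big),\qquad j=1,\dots,2\kappa .
$$

This gives estimates $\hat G=G+O(\tau)$ and $\hat G_+=A_1^\kappa G+O(\tau)$, and the final state is $O(\tau)$. Since $GG^\top\succeq c_0^2I$,

$$
G\hat G^\dagger=I+O(\tau),\qquad\hat G_+\hat G^\dagger=A_1^\kappa+O(\tau).
$$

As steering law, apply the input sequence $\hat G^\dagger(v-\hat G_+\hat G^\dagger x)$. The disturbance-free end state is a polynomial in $(x,v)$ with bounded coefficients and no constant term. Its linear part differs from the map $(x,v)\mapsto v$ by $O(\tau)$. Thus (S1) holds with $\theta=O(\bar r)$ and $g=O(1)$. Condition (S2) holds with $r$ a small fixed multiple of $\bar r$. All states and inputs are $O(\bar r)$, so they stay in $\mathcal O$ for small $\bar r$.

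Take $s=d$. Since $L=O(1)$ and $\Lambda_r=O(\bar r^{-d})$, we have $\bar r(3\theta)^d/\sigma_0=O(\bar r)$. Fix $\bar r$ so small that $\theta\le1/16$, the first phase ends in the ball of radius $\bar r$, and the second inequality in (14) holds. Then choose $\bar\epsilon$ to meet the remaining conditions on $\epsilon_\omega$, and apply Theorem 2. ∎

### C. Computational Complexity Analysis

The linear program (9) has $np+1$ variables and $e^{O_d(n)}$ constraints. Estimator (10) takes $O_d(Jnp)$ arithmetic operations. Step 3 of Algorithm 1 is a model-based robust design problem, and we make no claim about its complexity. One sufficient test is the SOS program of [1], with center $\hat\Omega$, radius $\eta/2$ and no data multipliers. Its size is then independent of $T$. Lemma 1 transfers feasibility of (4), but it does not bound the required SOS degrees.

**Remark 2 (On the Constants).** Our constants are large and grow exponentially with $d$. The results concern scaling in $n$, $\epsilon_\Omega/\eta$ and $\beta$. They do not improve the three-state examples of [1]. The threshold $\bar\epsilon$ in Theorem 3 may be exponentially small in the dimensions. The explicit thresholds are (11) and (14).

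### D. Feasibility Analysis of Worst-Case Certificates

Call a matrix *consistent* if it satisfies (2) and explains the data with admissible disturbances. The method of [1] seeks a controller that is safe for all consistent matrices. The next bound concerns this requirement itself, so no choice of multipliers or barrier template avoids it.

**Theorem 4 (Worst-Case Certificates).** *Suppose $X_{\mathbf i}\supseteq\{\|x\|=R\}$ and $X_{\mathbf u}\supseteq\{\|x\|\ge R_{\mathbf u}\}$. Take any $T$ samples from a plant with $\|\Delta\|\le\epsilon_\Omega/2$. If one controller is safe for all consistent matrices, then*

$$
T\ge m_d\Big(1-\frac{2^{d+2}d!\,R_{\mathbf u}^2}{\epsilon_\Omega^2R^{2d}}\Big). \tag{15}
$$

*Proof.* Let $S\subseteq\mathbb R^{m_d}$ be the span of $M_d$ at the sampled states. Take $a\perp S$ with $\|a\|\le\epsilon_\Omega/2$. Adding $\pm e_1a^\top M_d(x)$ to the true dynamics gives two consistent models. From an initial state $x$ with $\|x\|=R$, their successors under the controller's first input differ by $2|a^\top M_d(x)|$. Both successors have norm below $R_{\mathbf u}$. Therefore

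$$
\operatorname{dist}(M_d(x),S)\le2R_{\mathbf u}/\epsilon_\Omega\qquad\text{whenever }\|x\|=R. \tag{16}
$$

Let $w$ be a standard Gaussian vector. Projecting onto the Hermite polynomials of degree $d$ gives $\mathbb E(a^\top M_d(w))^2\ge\sum_\alpha\alpha!\,a_\alpha^2\ge\|a\|^2$. Also

$$
\mathbb E\|w\|^{2d}=\prod_{j=0}^{d-1}(n+2j)\le2^dd!\,m_d .
$$

The norm and the direction of $w$ are independent. Let $x$ be uniform on the sphere of radius $R$, and sum over an orthonormal basis of $S^\perp$. This gives

$$
\mathbb E\operatorname{dist}(M_d(x),S)^2\ge\frac{(m_d-T)R^{2d}}{2^dd!\,m_d}.
$$

Comparison with (16) proves (15). ∎

## V. Benchmark Results and Optimality

We now show that Theorem 1(a) cannot be improved in general. The benchmark has $l=n\ge d$, $U=\mathbb R^n$, the nominal model $x^+=u$, and

$$
X_{\mathbf i}=\{\|x\|\le R\},\qquad X_{\mathbf u}=\{\|x\|\ge2R\},\qquad R\ge1,\quad\epsilon_\omega\le R/2 .
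$$

Put

$$
\Gamma_d=1700\,d^{2+d/2},\qquad\eta_d=\frac1{2^{d+1}\sqrt d\,(1+2^d\Gamma_d)},\qquad\eta=\eta_dR^{1-d}.
$$

As $R$ varies, $\eta$ takes every value in $(0,\eta_d]$.

**Lemma 5 (Benchmark Margin).** *Let $\psi$ be a homogeneous polynomial map of degree $d$ with $\|\psi(x)\|\le\Gamma_dR^{1-d}\|x\|^d$. Then the plant*

$$
x^+=u+\psi(x)+\omega \tag{17}
$$

*has an R-CBC with margin $\eta$.*

*Proof.* Take $\mathcal B(x)=\|x\|^2$, $\pi=-\psi$, $\gamma_{\mathbf i}=\delta=R^2$, $\gamma_{\mathbf u}=4R^2$ and $\lambda=\frac12$. For $\|x\|<2R$, we have $\|\pi(x)\|\le2^d\Gamma_dR$, and so

$$
\|y(x,\pi(x))\|\le\sqrt d\,(2R)^d(1+2^d\Gamma_d).
$$

Every $e$ in (3) then has norm at most $R$. Since $\Omega y(x,\pi(x))=0$, condition (3) holds. ∎

### A. Optimal Number of Samples

**Theorem 5 (Sample Lower Bound).** *Let $\beta\le1/4$ and $\epsilon_\Omega\ge C_d\eta$. Every $(\eta,\beta)$-valid method for the benchmark uses*

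$$
T\ge c_d\min\Big\{n^d,\ \big(n+\log\tfrac1\beta\big)\frac{\epsilon_\Omega^2}{\eta^2}\Big\} \tag{18}
$$

*samples. This holds even without disturbances, and even if validity is required only for the plants of Lemma 5 that satisfy (2).*

*Proof.* Put

$$
t_0=\max\{n,\log\tfrac1\beta\}\ge2,\qquad A=\frac{100\,d^{d/2}}{\eta_d},\qquad N_0=\min\Big\{\binom nd,\Big\lfloor\frac{t_0\epsilon_\Omega^2}{4A^2\eta^2}\Big\rfloor\Big\}.
$$

Assume $\epsilon_\Omega\ge8A\eta$. Since $\binom nd\ge(n/d)^d$, it suffices to prove $T>N_0/2$. Suppose instead that $T\le N_0/2$.

*Step 1: A random plant.* Choose $N_0$ distinct $d$-element subsets $I$ of $\{1,\dots,n\}$. Let $a(x)\in\mathbb R^{N_0}$ list the monomials $\prod_{i\in I}x_i$. Let $\Xi\in\mathbb R^{n\times N_0}$ have independent standard Gaussian entries. Consider (17) with $\omega=0$ and

$$
\psi(x)=\frac{A\eta}{\sqrt{t_0}}\,\Xi\,a(x).
$$

The Gaussian norm bound [25] states that $\mathbb P(\|\Xi\|>\sqrt n+\sqrt{N_0}+h)\le e^{-h^2/2}$. Hence, except with probability $e^{-t_0-5}$,

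$$
\|\Delta\|\le A\eta\big(4+\sqrt{N_0/t_0}\big)\le\epsilon_\Omega .
$$

For $(v,z)\in\mathcal N$, the variable $v^\top\Delta z$ is centered Gaussian with variance at most $A^2\eta^2/t_0$. By Lemma 2, except with probability $2e^{-t_0-5}$,

$$
\|\Delta\|_{\mathcal Z}\le6\sqrt d\,A\eta\sqrt{2(3d^2n+t_0+5)/t_0}\le17d^{3/2}A\eta .
$$

For unit $x$ we have $\|y(x,0)\|\le\sqrt d$, so $\|\psi(x)\|\le17d^2A\eta=\Gamma_dR^{1-d}$. Outside the two exceptional events, the plant thus satisfies (2) and Lemma 5. A valid method therefore fails to return a safe controller with probability at most

$$
\beta+3e^{-t_0-5}<2\beta. \tag{19}
$$

*Step 2: What the data leave undetermined.* Condition on the method's random seed. Sample $j$ reveals only $\Xi a(x_j)$, where $x_j$ is determined by earlier observations. Let $\Pi$ be the orthogonal projection onto the complement of the span of the vectors $a(x_j)$.

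Each sample reveals $\Xi$ on at most one new orthogonal direction, and the restrictions of $\Xi$ to orthogonal subspaces are independent. By induction on $j$, the conditional law of $\Xi\Pi$ given the data is that of $\Xi'\Pi$, where $\Xi'$ is a fresh standard Gaussian matrix.

Since $\operatorname{tr}\Pi\ge N_0/2$, some subset $I$, determined by the data, has $\|\Pi e_I\|^2\ge\frac12$. Let $x_I\in X_{\mathbf i}$ have entries $R/\sqrt d$ on $I$ and zeros elsewhere. Then

$$
\psi(x_I)=\frac{100R}{\sqrt{t_0}}\,\Xi e_I .
$$

If a controller is returned, its first input at $x_I$ is fixed by the data and the seed. The successor of $x_I$ is therefore conditionally Gaussian with covariance $\varsigma^2I_n$, where $\varsigma^2\ge5000R^2/t_0$. Safety requires its norm to be below $2R$.

*Step 3: The failure probability.* Suppose $t_0=n$. The ball of radius $2R$ has volume at most $(8\pi eR^2/n)^{n/2}$, and the Gaussian density is at most $(2\pi\varsigma^2)^{-n/2}$. The successor lies in this ball with probability at most $(4e/5000)^{n/2}<\frac12$. The failure probability then exceeds $\frac12\ge2\beta$.

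Suppose instead that $t_0=\log\frac1\beta$, and let $w$ be a scalar standard Gaussian. Whatever its mean, the first coordinate of the successor has modulus at least $2R$ with probability at least $\mathbb P(|w|\ge\sqrt{t_0/1250})$. For $h\ge0$,

$$
\mathbb P(|w|\ge h)\ge\sqrt{2/\pi}\,e^{-(h+1)^2/2}\ge0.29\,e^{-h^2}.
$$

Since $t_0\ge2$, the failure probability is at least $0.29\,e^{-t_0/1250}>2e^{-t_0}=2\beta$.

Abstaining also counts as failure in (19). Both cases therefore contradict (19). ∎

**Corollary 1 (Sample Complexity).** *For the benchmark with $\epsilon_\omega=0$, $\beta\le1/4$ and $\epsilon_\Omega\ge C_d\eta$, the least number of samples of an $(\eta,\beta)$-valid method is*

$$
\Theta_d\Big(\min\Big\{n^d,\ \big(n+\log\tfrac1\beta\big)\frac{\epsilon_\Omega^2}{\eta^2}\Big\}\Big).
$$

*For $\epsilon_\omega=0$ and $\eta\le\epsilon_\Omega$, the upper bound holds for every nominal model and safety specification, provided $U$ contains a neighborhood of the origin.*

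*Proof.* Theorem 5 gives the lower bound, and Theorem 1(a) gives the second term of the upper bound. For the first term, distinct monomials are linearly independent on every open set. Hence $p\le2dn^d$ suitable samples determine $\Omega$. ∎

The plants of Lemma 5 satisfy the controllability hypothesis of Theorem 3 with $\kappa=c_0=1$. For $\kappa=1$, the single safe trajectory of that theorem, used with estimator (9), thus has optimal order whenever the second term of the minimum is the smaller one.

Table I compares the four regimes. The left column follows from (15) with $R_{\mathbf u}=2R$. The first row follows by letting $\epsilon_\Omega\to\infty$.

**Table I.** Samples needed for the noise-free benchmark, with $\beta\le1/4$ and $\epsilon_\Omega\ge C_d\eta$. In the left column, the plant is the nominal one.

| | Safe for all consistent models | Safe with confidence $1-\beta$ |
|---|---|---|
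| No prior | at least $m_d$ | $\Theta_d(n^d)$ |
| Prior (2) | at least $(1-C_d\eta^2/\epsilon_\Omega^2)\,m_d$ | $\Theta_d\big(\min\{n^d,(n+\log\frac1\beta)\epsilon_\Omega^2/\eta^2\}\big)$ |

### B. Optimal Disturbance Level

For $r\le\sqrt n$, condition (11) admits $\epsilon_\omega=c_d\eta(r^2/n)^{d/2}$. The decay in $n$ is unavoidable for experiments of polynomial length.

**Theorem 6 (Disturbance Limit).** *Let $\beta\le1/4$ and $\epsilon_\Omega\ge C_d\eta$. Suppose an $(\eta,\beta)$-valid method for the benchmark uses $T\ge1$ samples, all at states of norm at most $r$. Then*

$$
\epsilon_\omega\le C_d\,\eta\,\Big(\frac{r^2\log(8T)}n\Big)^{d/2}.
$$

*Proof.* Let $a$ be uniform on $\{\pm n^{-1/2}\}^n$, and put

$$
\psi_\pm(x)=\pm2R^{1-d}(a^\top x)^de_1 .
$$

The coefficient vector of $(a^\top x)^d$ has norm at most $\sqrt{d!}$. Both plants therefore satisfy (2) and Lemma 5.

Run the method on the nominal plant without disturbances. Its sampled states $x_j$ are independent of $a$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ they all satisfy

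$$
|a^\top x_j|\le h:=r\sqrt{2\log(8T)/n}.
$$

Suppose $\epsilon_\omega\ge2R^{1-d}h^d$. Let the disturbance equal $-\psi_\pm(x_j)$ whenever this is admissible, and zero otherwise. On the event above, both plants reproduce the nominal data, so the method gives the same output for both.

From $Ra\in X_{\mathbf i}$ with first input $u$, the two disturbance-free successors are $u\pm2Re_1$. At least one of them is unsafe. Averaged over $a$ and the sign, the failure probability is at least $3/8>\beta$, a contradiction. Hence $\epsilon_\omega<2R^{1-d}h^d$, which is the claim. ∎

**Remark 3 (On a Single Trajectory).** For the benchmark with $\eta\le\epsilon_\Omega\le1/(16d^2)$, this disturbance level is also reached without resets, up to logarithms. By (6), $y$ is $d^2$-Lipschitz on the unit ball. The law $u=v$ then satisfies Definition 4 with $\kappa=g=1$, $\bar r=\frac12$, $r=\frac18$ and $\theta=\frac1{16}$, provided $\epsilon_\omega\le\frac1{64}$. Theorem 2 admits $\epsilon_\omega=c_d\eta n^{-d/2}$, with $s=O_d(\log(n\epsilon_\Omega/\eta))$.

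## VI. Conclusion

For polynomial systems of fixed degree under small disturbances, we determined the order of the data that a spectral-norm physical prior can save. If every consistent model must be certified, order $n^d$ samples can remain necessary. If the experiment is randomized, order $(n+\log\frac1\beta)\epsilon_\Omega^2/\eta^2$ samples suffice, and this is optimal on the benchmark family until it reaches order $n^d$. Under local steering or controllability assumptions, the data can come from one safe trajectory. We have not settled whether a polynomial-time estimator attains the optimal count, or whether the factor $\kappa$ is necessary for underactuated plants.
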